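# Tight Query Complexity of Sparse PCA via Truncated Likelihoods and Matrix Martingales

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many matrix–vector products are needed to find a sparse principal component that is too weak to appear in the spectrum. Let $M=W+\lambda uu^\top$, where $W$ is drawn from the $d\times d$ Gaussian Orthogonal Ensemble and $u$ is a random vector with $k$ nonzero entries $\pm1/\sqrt k$. An algorithm makes exact, adaptive queries $v\mapsto Mv$ and has unlimited computation. For every polynomial scaling of $k$ and $\lambda$ inside the conjecturally hard phase $\sqrt{k/d}\ll\lambda\ll\min\{1,k/\sqrt d\}$, we show that the query complexity is $(c_*+o(1))\,k\log(d)/\lambda^2$, for an explicit constant $c_*$. Below this threshold, no algorithm detects the spike or improves on the order-$1/d$ squared correlation of a random guess. Above it, the spike can be recovered exactly.

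The lower bound builds on the potential function and truncated likelihoods that Simchowitz, El Alaoui and Recht introduced for ordinary PCA. Their round-by-round recursion is too lossy for a sparse prior. We instead truncate once, show that two samples from the truncated posterior are nearly orthogonal, and use a hierarchy of matrix martingales to prove that the truncation is almost never triggered.

## 1 Introduction

Sparse PCA [JL09] is a standard example of a learning problem with an apparent gap between statistical and computational limits [BR13]. In the deformed Wigner model $M=W+\lambda uu^\top$ with a $k$-sparse spike, exhaustive search succeeds once $\lambda$ exceeds $\sqrt{k/d}$ by a logarithmic factor [BMVVX18]. Known polynomial-time methods need $\lambda$ of order $1$ or $k/\sqrt d$, up to logarithms. The region between these scales is the *hard phase*.

Many iterative methods for this problem access $M$ only by multiplying it with vectors, so one can ask for unconditional bounds on the number of products they need. For fixed $\lambda>1$, the power method finds a vector correlated with $u$ in $O(\log d)$ products. Simchowitz, El Alaoui and Recht [SER18] proved that this is optimal for dense spikes. A dense spike cannot be recovered when $\lambda<1$, but a sparse one can, and this paper asks how many products that takes.

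Let $k=\lfloor d^\kappa\rfloor$ and $\lambda^2=d^{-\alpha}$. The interior of the hard phase is
$$0<\kappa<1,\qquad \max\{0,1-2\kappa\}<\alpha<1-\kappa. \tag{1}$$

**Theorem 1 (Main Theorem).** *Assume (1), put $\beta=1-\kappa-\alpha$, and define*
$$T_*=c_*\,\frac{k\log d}{\lambda^2},\qquad 
c_*=\begin{cases}\alpha,&\alpha\le2\beta,\\ 2\big(\sqrt{\alpha+2\beta}-\sqrt\beta\big)^2,&\alpha>2\beta.\end{cases}$$
*Fix $\varepsilon\in(0,1)$. With at most $(1-\varepsilon)T_*$ queries, every randomized adaptive algorithm has advantage $o(1)$ in distinguishing $M$ from $W$, and its output $\hat v$ satisfies $\langle\hat v,u\rangle^2=O(1/d)$ in probability. With $(1+\varepsilon)T_*$ queries, some algorithm returns $\pm u$ exactly with probability $1-o(1)$.*

The lower bound places no restriction on memory, running time, numerical precision, or the rule for choosing queries. It shows that a polynomially weak spike requires more than $k$ products, while a spike above the spectral threshold requires only logarithmically many. On the other hand, $T_*=d^{1-\beta+o(1)}$, so a vanishing fraction of the matrix suffices to cross the hard phase.

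**New Techniques.** The argument of [SER18] tracks a potential: the squared length of the projection of the spike onto the queries. While the potential is small, truncated likelihood ratios are small. A small-ball estimate for the prior then limits the next value of the potential. For a sparse prior that estimate is weak, because $O(\log d)$ bits of information can identify a planted coordinate. Such a recursion allows the potential to grow by a polynomial factor in every round.

We keep the potential and the truncation, and close the argument differently. We switch the signal off when the potential would exceed a level slightly above its value for a nonadaptive algorithm. In this truncated model, the interaction between the likelihoods of two spikes has a bound that does not depend on the queries. It follows that two posterior samples overlap about as little as two prior samples.

This controls the posterior moment matrices in Frobenius norm, but the potential depends on their operator norms. To bridge the gap, we view each moment matrix as a matrix martingale. Orthogonality of the queries bounds its fluctuation in terms of a moment matrix of higher degree, with a polynomially small coefficient. Finitely many iterations give the operator norm bounds we need. The potential then concentrates, so the truncated and original models agree with high probability.

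**Related Work.** Truncated likelihoods for adaptive matrix–vector queries come from [SER18] and its predecessor [SER17], which also treats detection. Later lower bounds for linear regression, sampling and low-rank approximation [BHSW20, CDLLN23, BN23] use rotationally invariant instances. A sparse prior lacks this invariance.

Celentano, Montanari and Wu [CMW20] and Montanari and Wu [MW22] characterize the error of general first-order methods, including for sparse PCA. They take the sparsity proportional to the dimension and hold the number of iterations fixed as $d\to\infty$. Rashtchian, Woodruff, Ye and Zhu [RWYZ21] derive query lower bounds for planted problems from communication complexity, for queries of bounded precision. Other evidence for hard phases comes from reductions [BR13, BBH18] and from low-degree polynomials [DKWB24, FJSW26]. To our knowledge, even the exponent of the query complexity in region (1) was not known for exact queries.

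Several ingredients are borrowed. Splitting a second moment by overlap is standard; see the Franz–Parisi criterion of [BEHSWZ22]. The two branches of $c_*$ parallel the sparse detection boundary of Ingster [Ing97] and Donoho and Jin [DJ04], and truncation over subsets of the support appears in [BI13]. Controlling a posterior covariance along a diffusion is the method of stochastic localization [Eld13]. Continuous revelation of query answers is also used for tensor PCA in [TPCA27]. Our algorithm combines the scans of [BI13, DKWB24] with an exceedance count as in [DJ04].

## 2 Statement of Main Results

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are natural. Limits are taken as $d\to\infty$ with $\kappa,\alpha,\varepsilon$ fixed.

**Definition 2.1 (Query Model).** In round $i=1,\dots,T$, an algorithm chooses $v_i\in\mathbb R^d$ and receives $Mv_i$. Each choice is a measurable function of the earlier answers and a random seed. The algorithm then outputs a unit vector $\hat v$ or reports that there is no spike. Its *transcript* consists of the seed, the queries and the answers.

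**Example 2.1.** The model includes Lanczos, power iteration with thresholding, and approximate message passing. It includes every gradient method for $v^\top Mv-\mathrm{pen}(v)$, for any penalty that does not depend on $M$. Reading one column of $M$ costs one query.

**Definition 2.2 (Sparse Deformed Wigner Law).** Let $W$ be symmetric with independent entries $W_{ij}\sim\mathcal N(0,1/d)$ for $i<j$ and $W_{ii}\sim\mathcal N(0,2/d)$. Independently, let $x$ be uniform on the set $\mathcal X$ of vectors in $\{0,\pm1\}^d$ with exactly $k$ nonzero entries, and put $u=x/\sqrt k$. The *planted law* is $M=W+\lambda uu^\top$. The *null law* is $M=W$.

Theorem 1 follows from the next two statements, both of which assume (1).

**Theorem 2.1 (Lower Bound).** *Consider any algorithm with $T\le(1-\varepsilon)T_*$. The total variation distance between its planted and null transcripts is $o(1)$. Under the planted law, for all $t\ge1$,*
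$$\mathbb P\big[\langle\hat v,u\rangle^2\ge t/d\big]\le 1/t+o(1).$$
*The $o(1)$ terms are uniform over algorithms.*

**Theorem 2.2 (Upper Bound).** *There is an algorithm that makes at most $(1+\varepsilon)T_*$ queries and, with probability $1-o(1)$, returns $\pm u$ under the planted law and reports no spike under the null law. All but two of its queries are fixed coordinate vectors.*

This algorithm runs in time $\exp(d^{2\kappa+\alpha-1+o(1)})$, the same scale as the subexponential algorithms of [DKWB24], which read all of $M$. We make no claim on the boundary of (1) or outside it.

## 3 Proof Roadmap

### 3.1 Notation

Define
$$\gamma=\frac{\lambda\sqrt d}{k},\qquad \nu=2\kappa+\alpha-1=\kappa-\beta,\qquad s=\max\Big\{1,\frac{k}{\sqrt d}\Big\},\qquad \zeta=\gamma s=\max\{\gamma,\lambda\}.$$
Thus $\sqrt d\,M=\sqrt d\,W+\gamma xx^\top$ and $\gamma^2=(1+o(1))d^{-\nu}$. By (1), the exponents $\alpha,\beta,\nu$ are positive, so $\zeta$ is polynomially small. The number $s$ bounds the typical size of $\langle x,x'\rangle$ for two independent prior samples.

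A quantity is *negligible* if it is $O(d^{-D})$ for every $D$. For a nonnegative random variable $X$ and a deterministic $a$, write $X\prec a$ if the probability of $X>d^\delta a$ is negligible for every $\delta>0$. We use this notation only when $X\le d^{O(1)}$ and $a\ge d^{-O(1)}$. In that case $X\prec a$ is equivalent to $\mathbb EX^p\le d^{o(1)}a^p$ for every fixed $p\ge1$.

The following facts about the prior are proved in Appendix A.

**Lemma 3.1.** *Let $x,x'$ be independent and uniform on $\mathcal X$.*

1. *For integers $j\ge1$, $\ \mathbb P[\langle x,x'\rangle=j]\le(ek^2/(dj))^j$.*
2. *For $0\le t\le2$, $\ \mathbb E\exp(t|\langle x,x'\rangle|)\le2\exp(t^2s^2)$.*
3. *For fixed odd $j$, $\ \|\mathbb E[x^{\otimes j}(x^{\otimes j})^\top]\|=O\big((k/d)s^{j-1}\big)$.*
4. *For $w(x)=\mathrm{vec}(xx^\top-\frac kdI)$, $\ \|\mathbb E[ww^\top]\|\le2k/d$.*

### 3.2 Reduction to Isotropic Responses

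By adding queries, we may take $T=\lfloor(1-\varepsilon)T_*\rfloor<d$. By Gram–Schmidt, we may assume that $v_1,\dots,v_T$ are orthonormal. Let $\Pi_i$ be the orthogonal projection onto the span of the first $i$ queries.

**Observation 3.1.** It suffices to prove Theorem 2.1 for the oracle that answers
$$y_i=\gamma\langle x,v_i\rangle x+g_i,\qquad g_i\sim\mathcal N(0,I_d)\text{ independent}, \tag{2}$$
with $x=0$ under the null law.

Indeed, $M$ is symmetric, so the earlier answers determine $\Pi_{i-1}Mv_i$. By [SER18, Lemma 3.4], conditionally on $x$ and the past,
$$\sqrt d\,(I-\Pi_{i-1})Mv_i\sim\mathcal N\big(\gamma\langle x,v_i\rangle(I-\Pi_{i-1})x,\ I-\Pi_{i-1}+v_iv_i^\top\big).$$
This is also the law of $(I-\Pi_{i-1})y_i+\xi_iv_i$ for an independent $\xi_i\sim\mathcal N(0,1)$. Hence (2) simulates the original oracle under both laws.

**Observation 3.2.** By conditioning on all internal randomness, we may assume that $v_i$ is a deterministic function of $y_1,\dots,y_{i-1}$.

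We fix one such algorithm for each $d$. Since the choice is arbitrary, the resulting bounds are uniform over algorithms.

### 3.3 Truncating the Potential

Following [SER18], define the potential $\Phi_i(x)=\|\Pi_ix\|^2$. For a nonadaptive algorithm, $\Phi_T$ has mean $kT/d$. Set
$$c=(1-\varepsilon/2)c_*,\qquad K=\frac{c\log d}{\gamma^2}.$$
Since $\gamma^2kT/d=\lambda^2T/k\le(1-\varepsilon)c_*\log d$, we have
$$K-kT/d\ge\varepsilon K/2. \tag{3}$$

Let $T_x$ be the largest $i\in\{0,\dots,T\}$ with $\Phi_i(x)\le K$, and put
$$b_i(x)=\langle x,v_i\rangle\mathbf 1\{i\le T_x\},\qquad h_i(x)=\gamma\, b_i(x)\,x .$$
For fixed $x$, these quantities are *predictable*, meaning that they are functions of $y_1,\dots,y_{i-1}$. The vector $b(x)=(b_i(x))_{i\le T}$ always satisfies
$$\gamma^2\|b(x)\|^2\le\gamma^2K=c\log d. \tag{4}$$

The *truncated model* draws $x$ from the prior and answers $y_i=h_i(x)+g_i$. We denote its law by $\widetilde{\mathbb P}$ and the null law by $\mathbb P_0$. Let $\pi$ be the posterior of $x$ given $y=(y_1,\dots,y_T)$ in the truncated model, and write $\pi(f)$ for the posterior mean of $f$. Until the end of Section 5, the relation $\prec$ refers to $\widetilde{\mathbb P}$.

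**Theorem 3.2 (Posterior Overlap).** *In the truncated model, draw $x'\sim\pi$ independently of $x$ given $y$. Then $|\langle x,x'\rangle|\prec s$.*

**Theorem 3.3 (Posterior Moments).** *In the truncated model:*

1. $\mathrm{KL}(\widetilde{\mathbb P}_y\,\|\,\mathbb P_0)\le d^{o(1)}\zeta^2$, *where $\widetilde{\mathbb P}_y$ is the law of $y$;*
2. $\|\pi(xx^\top)-\frac kdI\|\prec\zeta k/d$;
3. $\widetilde{\mathbb E}\big(\Phi_T(x)-kT/d\big)^2\le d^{o(1)}s^2\,kT/d$.

*Proof of Theorem 2.1.* By (3), Theorem 3.3(3) and Markov's inequality,
$$\widetilde{\mathbb P}[\Phi_T(x)>K]\le d^{o(1)}s^2/K\le d^{o(1)}\zeta^2=o(1).$$
On the event $\{\Phi_T(x)\le K\}$, the joint densities of $(x,y)$ under (2) and under $\widetilde{\mathbb P}$ coincide. The two joint laws are therefore within $o(1)$ in total variation.

The detection claim now follows from Theorem 3.3(1) and Pinsker's inequality. By Theorem 3.3(2), any unit vector $\hat v(y)$ satisfies
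$$\widetilde{\mathbb E}\langle\hat v,u\rangle^2\le k^{-1}\widetilde{\mathbb E}\|\pi(xx^\top)\|\le(1+o(1))/d.$$
Markov's inequality gives the estimation claim. ∎

## 4 Proof of Theorem 3.2 (Posterior Overlap)

For sequences $f,f'\in(\mathbb R^d)^T$, write $\langle f,f'\rangle=\sum_i\langle f_i,f_i'\rangle$. For bounded predictable $f$, define
$$\mathcal L(f)=\exp\big(\langle f,y\rangle-\tfrac12\|f\|^2\big).$$
Integrating out $y_T,\dots,y_1$ in turn gives $\mathbb E_0\mathcal L(f)=1$.

Abbreviate $h=h(x)$, $h'=h(x')$, $b=b(x)$ and $b'=b(x')$. The truncated likelihood ratio given $x$ is $\mathcal L(h)$, and
$$\mathcal L(h)\mathcal L(h')=\mathcal L(h+h')\exp\big(\gamma^2\langle x,x'\rangle\langle b,b'\rangle\big). \tag{5}$$
Below, $\mathbb E_{x,x'}$ averages over two independent *prior* samples.

**Lemma 4.1.** *Let $\mathcal E$ be an event depending on $(x,x',y)$. If $\mathbb E_{x,x'}\mathbb E_0[\mathcal L(h)\mathcal L(h')\mathbf 1_{\mathcal E}]$ is negligible, then so is $\widetilde{\mathbb P}[\mathcal E]$.*

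*Proof.* Let $\bar L=\mathbb E_x\mathcal L(h)$. The triple $(x,x',y)$ has density $\mathcal L(h)\mathcal L(h')/\bar L$ relative to the product of the two priors and $\mathbb P_0$. Also $\widetilde{\mathbb P}[\bar L<t]=\mathbb E_0[\bar L\mathbf 1\{\bar L<t\}]\le t$. Hence
$$\widetilde{\mathbb P}[\mathcal E]\le t+t^{-1}\,\mathbb E_{x,x'}\mathbb E_0[\mathcal L(h)\mathcal L(h')\mathbf 1_{\mathcal E}].$$
Optimize over $t>0$. ∎

### 4.1 Excluding Large Overlaps

The following proposition is the only part of the lower bound that uses the value of $c_*$.

**Proposition 4.2.** *For every sufficiently small $\delta>0$, the probability $\widetilde{\mathbb P}[|\langle x,x'\rangle|\ge d^{\nu-\delta}]$ is negligible.*

*Proof.* Take $\delta<\nu$ and put $j_0=d^{\nu-\delta}$. Since $h(-x')=h(x')$, the posterior is symmetric under a change of sign. It thus suffices to treat $\langle x,x'\rangle\ge j_0$.

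Set $\tau=\min\{1,\sqrt{2\beta/c_*}\}$ and $\eta=(1-\tau)/\tau$. We claim that
$$\eta\beta+\tfrac12c_*(1+\tau)=\alpha. \tag{6}$$
If $\alpha\le2\beta$, then $\tau=1$ and $\eta=0$, so (6) is immediate. Otherwise $c_*>2\beta$, and the left side equals $(\sqrt{c_*/2}+\sqrt\beta)^2-2\beta=\alpha$.

We next discard outcomes in which a set of planted rows has unusually favorable noise. For $J\subseteq\operatorname{supp}(x)$, let $x_J$ agree with $x$ on $J$ and vanish elsewhere, and define $f_i^J=\gamma b_ix_J$. Let $\mathcal G$ be the event that
$$\frac{\mathcal L(h+\tau f^J)}{\mathcal L(h)}\le d^{(\beta+2\delta)|J|}\qquad\text{for all }J\subseteq\operatorname{supp}(x)\text{ with }|J|\ge j_0 .$$
Given $x$, each ratio has mean one under $\widetilde{\mathbb P}$. For $j\ge j_0$ we have $\binom kj\le(ek/j_0)^j\le(ed^{\beta+\delta})^j$. Therefore
$$\widetilde{\mathbb P}[\mathcal G^c]\le\sum_{j\ge j_0}(ed^{-\delta})^j,$$
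which is negligible.

Now fix $x,x'$ with $\langle x,x'\rangle=j\ge j_0$. Choose a set $J$ of $j$ coordinates on which $x$ and $x'$ are equal and nonzero, and write $f=f^J$. Then
$$\langle h,h'\rangle=\langle f,h'\rangle=\gamma^2j\langle b,b'\rangle,\qquad \|f\|^2=\gamma^2j\|b\|^2.$$
Expanding the squares, and using $\eta\tau=1-\tau$ and $(1+\eta)\tau=1$, gives
$$\begin{aligned}
\mathcal L(h)\mathcal L(h')\Big(\frac{\mathcal L(h)}{\mathcal L(h+\tau f)}\Big)^{\eta}
&=\mathcal L(h+h'-\eta\tau f)\exp\Big(\langle h,h'\rangle-\eta\tau\langle f,h'\rangle+\tfrac{\eta(1+\eta)\tau^2}{2}\|f\|^2\Big)\\
&=\mathcal L(h+h'-\eta\tau f)\exp\Big(\gamma^2j\big(\tau\langle b,b'\rangle+\tfrac{1-\tau}{2}\|b\|^2\big)\Big).
\end{aligned}$$
By (4), the last exponential is at most $d^{\,jc(1+\tau)/2}$, whatever the queries are. The factor $\mathcal L(h+h'-\eta\tau f)$ has null expectation one. The definition of $\mathcal G$ and identity (6) now yield
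$$\mathbb E_0[\mathcal L(h)\mathcal L(h')\mathbf 1_{\mathcal G}]\le d^{\,j(\eta(\beta+2\delta)+c(1+\tau)/2)}\le d^{\,j(\alpha-(c_*-c)/2+2\eta\delta)}.$$

By Lemma 3.1(1), the prior probability of overlap $j$ is at most $(ed^{-\alpha+\delta})^j$. Hence
$$\mathbb E_{x,x'}\mathbb E_0\big[\mathcal L(h)\mathcal L(h')\mathbf 1_{\mathcal G}\mathbf 1\{\langle x,x'\rangle\ge j_0\}\big]\le\sum_{j\ge j_0}\big(e\,d^{-(c_*-c)/2+(2\eta+1)\delta}\big)^j .$$
For small $\delta$ this is negligible, and Lemma 4.1 applies. ∎

### 4.2 Contracting the Overlap

Fix $\delta$ as in Proposition 4.2, small enough that $s\le d^{\nu-\delta}$ for large $d$. This is possible because $s\le s^2=\zeta^2/\gamma^2$.

**Proposition 4.3.** *If $s\le a\le d^{\nu-\delta}$ and $|\langle x,x'\rangle|\prec a$, then $|\langle x,x'\rangle|\prec\max\{s,\zeta^2a\}$.*

*Proof.* Given $y$, the vectors $x,x'$ are independent with law $\pi$, and each $\Pi_i$ is fixed. So for every positive integer $p$,
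$$\widetilde{\mathbb E}\langle x,\Pi_ix'\rangle^{2p}=\widetilde{\mathbb E}\big\|\Pi_i^{\otimes2p}\pi(x^{\otimes2p})\big\|^2\le\widetilde{\mathbb E}\big\|\pi(x^{\otimes2p})\big\|^2=\widetilde{\mathbb E}\langle x,x'\rangle^{2p}.$$
We have $\langle b,b'\rangle=\langle x,\Pi_ix'\rangle$ for $i=\min\{T_x,T_{x'}\}$. A union bound over $i\le T$ therefore gives $|\langle b,b'\rangle|\prec a$.

Fix $\delta'\in(0,\delta)$ and put $t=\max\{\gamma^2d^{\delta'}a,\,1/s\}$. Then $t\le1$ for large $d$. Consider the event
$$\mathcal E=\big\{|\langle b,b'\rangle|\le d^{\delta'}a,\ \ |\langle x,x'\rangle|\ge d^{\delta'}s^2t\big\}.$$
On $\mathcal E$, the exponent in (5) is at most $t|\langle x,x'\rangle|\le2t|\langle x,x'\rangle|-d^{\delta'}s^2t^2$. Lemma 3.1(2) gives
$$\mathbb E_{x,x'}\mathbb E_0[\mathcal L(h)\mathcal L(h')\mathbf 1_{\mathcal E}]\le2\exp\big((4-d^{\delta'})s^2t^2\big).$$
This is negligible because $st\ge1$. By Lemma 4.1, outside an event of negligible probability,
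$$|\langle x,x'\rangle|\le d^{\delta'}s^2t\le d^{2\delta'}\max\{s,\zeta^2a\}.$$
Since $\delta'$ can be arbitrarily small, the claim follows. ∎

To prove Theorem 3.2, start from $a=d^{\nu-\delta}$ and apply Proposition 4.3 repeatedly. Since $\zeta$ is polynomially small, a bounded number of applications reaches $a=s$. ∎

## 5 Proof of Theorem 3.3 (Posterior Moments)

A *feature map* is a deterministic function $w:\mathcal X\to\mathbb R^N$ with $N$ and $\max_x\|w(x)\|$ at most $d^{O(1)}$. We associate three matrices with it:
$$C_w=\pi(ww^\top),\qquad C_w^0=\mathbb E_x[ww^\top],\qquad S_w=\sum_{i=1}^T\sum_{l=1}^d\big(\pi(h_{i,l}\,ww^\top)\big)^2 .$$
Here $h_{i,l}$ is coordinate $l$ of $h_i(x)$. For $w=x^{\otimes j}$ we write $C_j$, $C_j^0$ and $S_j$. The case $j=0$ is the constant feature $1$.

Theorem 3.2 and conditional Jensen's inequality give the starting estimate
$$\|C_j\|\le\|C_j\|_F=\widetilde{\mathbb E}\big[\langle x,x'\rangle^{2j}\mid y\big]^{1/2}\prec s^j\qquad\text{for every fixed }j. \tag{7}$$

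We improve (7) using two results, proved in Sections 5.2 and 5.3. The first bounds $S_w$ by moments of higher degree. Let $m=\lceil\log_2(T+1)\rceil$.

**Lemma 5.1.** *For every feature map and every transcript,*
$$\|S_w\|\le\gamma^2m^2\,\|C_w\|\,\|C_{w\otimes x\otimes x}\|, \tag{8}$$
$$\|S_w\|\le\gamma^2K\,\|C_w\|\,\|C_{w\otimes x}\|. \tag{9}$$

The second shows that $S_w$ acts as a variance for $C_w$.

**Proposition 5.2.** *Theorem 3.3(1) holds. Moreover, if $\|C_w\|\prec a$ and $\|S_w\|\prec\sigma^2$, then*
$$\|C_w-C_w^0\|\prec\sigma+\zeta a .$$

### 5.1 Running the Recursion

*Odd moments.* Suppose that, for some $r$, we have $\|C_j\|\prec rs^j$ for every fixed odd $j$. By (7), this holds with $r=1$. Inequality (8) gives
$$\|S_j\|\prec\gamma^2r^2s^{2j+2}=(\zeta rs^j)^2,$$
so Proposition 5.2 yields
$$\|C_j-C_j^0\|\prec\zeta rs^j\qquad\text{for every fixed odd }j. \tag{10}$$
By Lemma 3.1(3), our hypothesis then holds with $r$ replaced by $\max\{k/(ds),\zeta r\}$. After a bounded number of iterations it holds with $r=k/(ds)$. In particular,
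$$\|C_1\|\prec k/d,\qquad\|C_3\|\prec ks^2/d. \tag{11}$$
Since $C_1^0=\frac kdI$, one further use of (10) with $j=1$ proves Theorem 3.3(2).

*The potential.* Take $w=\mathrm{vec}(xx^\top-\frac kdI)$ and $a_0=ks^2/d$. By (11) and $k^2/d\le s^2$,
$$\|C_{w\otimes x}\|\le2\|C_3\|+2(k/d)^2d\,\|C_1\|\prec a_0 .$$
Suppose that $\|C_w\|\prec a$ for some $a\ge a_0$. This holds with $a=k^2$, because $\|w\|\le k$. Since $\gamma^2K=c\log d$, inequality (9) gives $\|S_w\|\prec aa_0$. Proposition 5.2 and Lemma 3.1(4) then give
$$\|C_w\|\prec\max\{\sqrt{aa_0},\,\zeta a\}.$$
For any fixed $\delta'>0$, a bounded number of iterations brings $a$ below $d^{\delta'}a_0$. Thus $\|C_w\|\prec a_0$.

Finally, $\Phi_T(x)-kT/d=\langle\mathrm{vec}(\Pi_T),w(x)\rangle$, where $\Pi_T$ is determined by $y$ and $\|\Pi_T\|_F^2=T$. Hence
$$\widetilde{\mathbb E}\big(\Phi_T(x)-kT/d\big)^2\le T\,\widetilde{\mathbb E}\|C_w\|\le d^{o(1)}s^2\,kT/d,$$
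which is Theorem 3.3(3). ∎

### 5.2 Proof of Lemma 5.1

For a scalar function $f$ and a vector function $\psi$ on $\mathcal X$, Cauchy–Schwarz gives
$$\|\pi(f\psi)\|^2=\sup_{\|\xi\|=1}\pi\big(f\langle\xi,\psi\rangle\big)^2\le\pi(f^2)\,\|C_\psi\|. \tag{12}$$
Fix a unit vector $z\in\mathbb R^N$. By the definition of $S_w$,
$$z^\top S_wz=\gamma^2\sum_{i=1}^T\big\|\pi\big(\langle z,w\rangle\,b_i\;w\otimes x\big)\big\|^2. \tag{13}$$
To prove (9), apply (12) with $f=\langle z,w\rangle b_i$ and $\psi=w\otimes x$, and use $\sum_ib_i^2\le K$.

For (8), we use the orthogonality of the queries. The indicator $\mathbf 1\{i\le T_x\}$ in $b_i$ varies with $i$, so we first apply the dyadic decomposition of Rademacher and Menshov.

Let $\mathcal D$ be the family of dyadic intervals in $\{0,\dots,2^m-1\}$ of lengths $1,2,\dots,2^{m-1}$. Each point lies in exactly $m$ of them. For $1\le i\le T$, the set $\{i,\dots,2^m-1\}$ is a disjoint union of at most $m$ of them. For $I\in\mathcal D$, define the matrix
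$$G_I=\pi\big(\langle z,w\rangle\mathbf 1\{T_x\in I\}\,(w\otimes x)\,x^\top\big).$$
The $i$-th vector in (13) is a sum of at most $m$ of the vectors $G_Iv_i$. By Cauchy–Schwarz and Bessel's inequality,
$$z^\top S_wz\le\gamma^2m\sum_{I\in\mathcal D}\sum_{i=1}^T\|G_Iv_i\|^2\le\gamma^2m\sum_{I\in\mathcal D}\|G_I\|_F^2 .$$
By (12),
$$\|G_I\|_F^2\le\pi\big(\langle z,w\rangle^2\mathbf 1\{T_x\in I\}\big)\,\|C_{w\otimes x\otimes x}\|.$$
Summing over $I$ proves (8). ∎

### 5.3 Proof of Proposition 5.2

We reveal each answer gradually. For $t\in(i-1,i]$, set $h_t=h_i$. Let
$$Y_t=\int_0^th_{t'}(x)\,dt'+B_t,\qquad y_i=Y_i-Y_{i-1},$$
where $B$ is a standard Brownian motion in $\mathbb R^d$, independent of $x$. This realizes the truncated model.

Let $\mathcal F_t$ be the filtration generated by $Y$, let $\pi_t$ be the posterior given $\mathcal F_t$, and put $\bar h_t=\pi_t(h_t)$. By Girsanov's theorem,
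$$\pi_t(x)\ \propto\ \exp\Big(\int_0^t\langle h_{t'}(x),dY_{t'}\rangle-\frac12\int_0^t\|h_{t'}(x)\|^2dt'\Big).$$
In particular $\pi_T=\pi$. All drifts are bounded. The innovation $\widehat B_t=Y_t-\int_0^t\bar h_{t'}dt'$ is an $\mathcal F_t$-Brownian motion [LS01], and Itô's formula gives
$$d\pi_t(x)=\pi_t(x)\big\langle h_t(x)-\bar h_t,\,d\widehat B_t\big\rangle,\qquad
\log\bar L=\int_0^T\langle\bar h_t,d\widehat B_t\rangle+\frac12\int_0^T\|\bar h_t\|^2dt. \tag{14}$$
Consequently,
$$C_w-C_w^0=\sum_l\int_0^T\pi_t(h_{t,l}\,ww^\top)\,d\widehat B_{t,l}\;-\;\sum_l\int_0^T\bar h_{t,l}\,\pi_t(ww^\top)\,d\widehat B_{t,l}. \tag{15}$$

The quadratic variation of the first term is
$$V_w=\sum_l\int_0^T\big(\pi_t(h_{t,l}\,ww^\top)\big)^2dt .$$
For $t\in(i-1,i]$, the function $h_i(\cdot)$ is $\mathcal F_t$-measurable. Therefore
$$\pi_t(h_{i,l}\,ww^\top)=\widetilde{\mathbb E}\big[\pi(h_{i,l}\,ww^\top)\mid\mathcal F_t\big].$$
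Apply the noncommutative Stein inequality (Lemma B.1) to Riemann sums for $V_w$. The integrands are bounded and piecewise continuous, so we may pass to the limit. For every fixed $p\ge1$ this gives
$$\widetilde{\mathbb E}\|V_w\|^p\le\widetilde{\mathbb E}\operatorname{tr}V_w^p\le c_p\,\widetilde{\mathbb E}\operatorname{tr}S_w^p\le c_pN\,\widetilde{\mathbb E}\|S_w\|^p .$$
Since $N\le d^{O(1)}$ and $p$ is arbitrary, Markov's inequality shows that
$$\|S_w\|\prec\sigma^2\quad\Longrightarrow\quad\|V_w\|\prec\sigma^2. \tag{16}$$

First apply this to the constant feature. By (7) and (8), $S_0\le\gamma^2m^2\|C_2\|\prec\zeta^2$. Hence
$$\int_0^T\|\bar h_t\|^2dt\prec\zeta^2. \tag{17}$$
Since $\mathrm{KL}(\widetilde{\mathbb P}_y\|\mathbb P_0)=\widetilde{\mathbb E}\log\bar L$, equations (14) and (17) prove Theorem 3.3(1).

For general $w$, (16) and Lemma B.2 show that the first term of (15) has norm $\prec\sigma$. For the second term, note that $\|\pi_t(ww^\top)\|\le\widetilde{\mathbb E}[\|C_w\|\mid\mathcal F_t]$. Doob's $L^p$ inequality then gives $\sup_t\|\pi_t(ww^\top)\|\prec a$. By (17), the quadratic variation of the second term has norm $\prec a^2\zeta^2$. Lemma B.2 shows that this term has norm $\prec\zeta a$. ∎

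## 6 Proof of Theorem 2.2 (A Matching Algorithm)

The algorithm reads a block of columns and searches for a signed sum of them with too many large entries. Two further queries turn those entries into the exact spike.

### 6.1 The Algorithm

Let $\chi=\min\{\alpha/2,\beta\}$ and $\rho=\alpha+2\chi$. In both branches of the definition of $c_*$, we have $\sqrt{c_*/2}=\sqrt\rho-\sqrt\chi$. Put $c'=(1+\varepsilon/2)c_*$. In this section, define $\delta>0$ by
$$\big(\sqrt\rho-\sqrt{c'/2}\big)_+^2=\chi-3\delta .$$
Set
$$q=\Big\lfloor\frac{c'k\log d}{\lambda^2}\Big\rfloor,\qquad t=\sqrt{2\rho\log d},\qquad p=\mathbb P\big[|\mathcal N(0,1)|>t\big]=d^{-\rho+o(1)},\qquad\Delta=d^{\kappa-\chi+\delta}.$$
Let $Q=\{1,\dots,q\}$ and $R=\{q+1,\dots,d\}$. Let $\Sigma$ be the set of nonzero vectors in $\{0,\pm1\}^d$ that are supported in $Q$ and have at most $2kq/d$ nonzero entries. Write $H_a(z)=\operatorname{sign}(z)\mathbf 1\{|z|>a\}$, applied entrywise.

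1. Query $e_1,\dots,e_q$. For $\sigma\in\Sigma$ and $i\in R$, compute $z_i(\sigma)=\sqrt d\,(M\sigma)_i/\|\sigma\|$. Let $n(\sigma)=\#\{i\in R:|z_i(\sigma)|>t\}$.
2. Choose any $\sigma\in\Sigma$ with $n(\sigma)\ge|R|p+4\Delta$. If there is none, report no spike.
3. Let $v$ be the unit vector, supported in $R$, proportional to $H_t(z(\sigma))$. Query $v$ and set $\hat x_R=H_{\log d}\big(\sqrt d\,(Mv)_R\big)$.
4. Query $v'=\hat x_R/\|\hat x_R\|$ and set $\hat x_Q=H_{\log d}\big(\sqrt d\,(Mv')_Q\big)$. Return $\hat x_Q+\hat x_R$, normalized.

If $\hat x_R=0$, the algorithm stops with an arbitrary output. For large $d$, it makes at most $q+2\le(1+\varepsilon)T_*$ queries.

### 6.2 Analysis

We have $kq/d=d^{\nu+o(1)}$, and hence $\log|\Sigma|\le d^{\nu+o(1)}$. The choice of parameters gives
$$\frac{\Delta^2}{dp}=d^{\nu+2\delta+o(1)},\qquad\Delta\ge d^{\nu+\delta},\qquad kp=o(\Delta). \tag{18}$$
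By Bernstein's inequality and (18), a binomial variable with mean at most $dp$ deviates from its mean by more than $\Delta/2$ with probability at most $\exp(-d^{\nu+\delta/2})$. This is small enough for a union bound over $\Sigma$.

Under the null law, each $n(\sigma)$ is binomial with mean $|R|p$. The algorithm therefore reports no spike with probability $1-o(1)$.

Under the planted law, $\|x_Q\|^2$ is hypergeometric with mean $kq/d\to\infty$. So $\|x_Q\|^2=(1+o(1))kq/d=o(k)$ with probability $1-o(1)$. Condition on such an $x$. For fixed $\sigma$, the variables $z_i(\sigma)$, $i\in R$, are independent Gaussians with variance one and means $\gamma x_i\langle x,\sigma\rangle/\|\sigma\|$.

Split the count as $n=n_0+n_++n_-$. Here $n_0$ counts exceedances outside the support of $x$. The counts $n_+$ and $n_-$ record exceedances in the support whose signs respectively agree and disagree with $\operatorname{sign}(\langle x,\sigma\rangle)x_i$, taking $\operatorname{sign}(0)=1$. The mean of $n_0$ is within $kp$ of $|R|p$, and the mean of $n_-$ is at most $kp$. With probability $1-o(1)$, therefore,
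$$\big|n_0(\sigma)-|R|p\big|\le\Delta\quad\text{and}\quad n_-(\sigma)\le\Delta\qquad\text{for all }\sigma\in\Sigma. \tag{19}$$

*Some pattern passes.* Take $\sigma=x_Q\in\Sigma$. Each planted row has mean of magnitude $\gamma\|x_Q\|=\sqrt{(c'+o(1))\log d}$. It exceeds $t$ with the correct sign with probability $d^{-\chi+3\delta+o(1)}$. Thus $n_+(x_Q)$ is binomial with mean $\Delta\,d^{2\delta+o(1)}$, and it is at least $5\Delta$ with probability $1-o(1)$. By (19), this pattern passes Step 2.

*Every passing pattern is useful.* Suppose that $\sigma$ passes, and put $n_1=n_++n_-$. By (19), $n_1\ge3\Delta$ and $n_+-n_-\ge n_1/3$. The vector $v$ of Step 3 therefore satisfies
$$\langle x,v\rangle^2=\frac{(n_+-n_-)^2}{n_0+n_1}\ge\frac{n_1^2}{9(dp+\Delta+n_1)}\ge\frac{\Delta^2}{dp+4\Delta}\ge d^{\nu+\delta-o(1)} .$$
Hence $\gamma|\langle x,v\rangle|\ge d^{\delta/3}$ for large $d$.

*The last two queries give exact recovery.* Given $x$, the vector $v$ depends only on the block $W_{RQ}$, so it is independent of $W_{RR}$. For $i\in R$, the value $\sqrt d\,(Mv)_i$ thus equals $\gamma\langle x,v\rangle x_i$ plus centered Gaussian noise of variance at most $2$. With probability $1-o(1)$, all these noise terms have magnitude below $\log d$. Then $\hat x_R=\pm x_R$.

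On this event, for $i\in Q$,
$$\sqrt d\,(Mv')_i=\pm\Big(\gamma\|x_R\|\,x_i+\sqrt d\,(Wx_R)_i/\|x_R\|\Big),$$
with the same global sign. Given $x$, each noise term here is a standard Gaussian, while $\gamma^2\|x_R\|^2=d^{\beta+o(1)}$. A final union bound shows that $\hat x_Q+\hat x_R=\pm x$ with probability $1-o(1)$. ∎

## A Proof of Lemma 3.1

Let $X=|\operatorname{supp}(x)\cap\operatorname{supp}(x')|$. Given the supports, $\langle x,x'\rangle$ is a sum of $X$ independent signs. For every integer $r\ge0$,
$$\mathbb E\binom Xr\le\binom kr\Big(\frac kd\Big)^r\le\frac{(k^2/d)^r}{r!}. \tag{20}$$

*Part 1.* Overlap $j$ requires $X\ge j$. Apply Markov's inequality to (20) with $r=j$, and use $j!\ge(j/e)^j$.

*Part 2.* By (20) and the binomial theorem,
$$\mathbb Ee^{\pm t\langle x,x'\rangle}=\mathbb E(\cosh t)^X\le\exp\big((k^2/d)(\cosh t-1)\big).$$
Now use $k^2/d\le s^2$ and $\cosh t-1\le t^2$ for $0\le t\le2$.

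*Part 3.* Let $C=\mathbb E[x^{\otimes j}(x^{\otimes j})^\top]$. Khintchine's inequality and (20) give
$$\|C\|_F^2=\mathbb E\langle x,x'\rangle^{2j}=O(\mathbb EX^j)=O\Big(\sum_{r=1}^j(k^2/d)^r\Big)=O\big((k^2/d)s^{2j-2}\big).$$
The rows and columns of $C$ are indexed by $j$-tuples of coordinates. Assign to each tuple the set of coordinates that occur in it an odd number of times. By sign symmetry, an entry of $C$ vanishes unless its row and column have the same set. Thus $C$ is block diagonal, with blocks indexed by these sets.

Since $j$ is odd, each such set has between $1$ and $j$ elements. Sets of equal size give blocks of equal norm, by permutation symmetry. For $d>j$ there are at least $d$ sets of each such size. Therefore $\|C\|^2\le\|C\|_F^2/d$, which proves the claim.

*Part 4.* We must bound $\operatorname{Var}(x^\top Ax)$ for $\|A\|_F\le1$, and we may take $A$ symmetric. The diagonal and off-diagonal parts of the quadratic form are uncorrelated. Their variances satisfy
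$$\operatorname{Var}\Big(\sum_iA_{ii}x_i^2\Big)\le\frac kd\cdot\frac{d-k}{d-1}\sum_iA_{ii}^2,\qquad
\operatorname{Var}\Big(\sum_{i\ne l}A_{il}x_ix_l\Big)\le2\Big(\frac kd\Big)^2\sum_{i\ne l}A_{il}^2 .$$
The sum of these bounds is at most $2k/d$. ∎

## B Matrix Martingale Tools

The first lemma is the noncommutative Stein inequality of Pisier and Xu [PX97], specialized to random matrices.

**Lemma B.1.** *For each $p\ge1$ there is a constant $c_p$, depending only on $p$, with the following property. Let $\mathcal F_1\subseteq\dots\subseteq\mathcal F_n$ be $\sigma$-fields. Let $A_1,\dots,A_n$ be bounded random symmetric $N\times N$ matrices, not necessarily adapted. Then*
$$\mathbb E\operatorname{tr}\Big(\sum_i\big(\mathbb E[A_i\mid\mathcal F_i]\big)^2\Big)^p\le c_p\,\mathbb E\operatorname{tr}\Big(\sum_iA_i^2\Big)^p .$$

The second is the Brownian form of the matrix Freedman inequality [Tro11]. We include its short proof.

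**Lemma B.2.** *Let $B$ be a standard Brownian motion in $\mathbb R^d$, and let $A_{t,l}$ be bounded predictable symmetric $N\times N$ matrices. Put $Z_t=\sum_l\int_0^tA_{t',l}\,dB_{t',l}$ and $V_t=\sum_l\int_0^tA_{t',l}^2\,dt'$. Then for $r,\sigma>0$,*
$$\mathbb P\big[\|Z_T\|\ge r,\ \|V_T\|\le\sigma^2\big]\le2N\exp\big(-r^2/(2\sigma^2)\big).$$

*Proof.* For symmetric $H$ and $A$, the second derivative of $\operatorname{tr}\exp$ at $H$ in direction $A$ is
$$\int_0^1\operatorname{tr}\big(e^{aH}Ae^{(1-a)H}A\big)\,da\le\operatorname{tr}(e^HA^2).$$
The inequality follows by diagonalizing $H$ and using convexity of the scalar exponential. By Itô's formula, $\operatorname{tr}\exp(\theta Z_t-\theta^2V_t/2)$ is therefore a nonnegative supermartingale with initial value $N$.

If $\lambda_{\max}(Z_T)\ge r$ and $\|V_T\|\le\sigma^2$, then for $\theta>0$ its final value is at least $\exp(\theta r-\theta^2\sigma^2/2)$. Apply Markov's inequality with $\theta=r/\sigma^2$, and repeat the argument for $-Z$. ∎
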